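# The optimal damping angle of structured systems with known signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong structural results guarantee that every system with a given pattern admits some controller. We determine the damping that *one* linear time-invariant output feedback can guarantee. The parameters are constant, the signs of the nonzero ones are known, and the controller may depend on an arbitrarily large bound on the uncertainty. Consider the sectors $|\arg s|\le\varphi$ that can be kept free of closed-loop poles for every bound. We prove that the supremum of $\varphi$ is $\pi/\kappa$, where $\kappa\in\{1,2,\dots,\infty\}$ is defined by matchings in the graph of the pattern. Hence either every damping ratio below one can be guaranteed for all bounds, or no positive one can. Deciding which case holds is PSPACE-complete, and controllers may need exponential order. For dynamic state feedback, strong structural controllability is equivalent to the existence of a common stabilizing controller for every choice of signs and bound. This controller can be computed in polynomial time, but cannot always be static.

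## I. Introduction

Structural control theory began with Lin [1], who asked whether some system with a given pattern of zeros is controllable. Mayeda and Yamada [2] asked whether all of them are. For patterns with zero, nonzero and arbitrary entries, Jia et al. [3] reduced this property, strong structural controllability, to two rank tests. Shali et al. [4] then introduced sums and products of pattern matrices, and obtained rank tests for descriptor systems and for systems with outputs.

These tests concern the members of a pattern class one at a time. A controller whose existence they guarantee may depend on the parameters, which are unknown. To control a system from its structure, one needs the same controller for all parameter values. Two further pieces of information are then indispensable. Signs are needed, because no linear time-invariant controller stabilizes both $\dot x=x+u$ and $\dot x=x-u$. A bound is needed, because none stabilizes $\dot x=ax+u$ for all $a>0$. We therefore fix the signs and ask what can be achieved for every bound.

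This paper makes three contributions. First, for arbitrary signed patterns $(\mathcal A,\mathcal B,\mathcal C,\mathcal D)$ and output feedback of unrestricted order, we find the supremal pole-free sector (Theorem 1). This decides whether a positive damping ratio can be guaranteed. It also decides plain stabilizability, except in one borderline case, which we settle when $\mathcal A$ has no zero diagonal entries. Second, we show that the controllability rank tests of [3] and [4] are exactly the conditions for a common dynamic state feedback, with derivative action in the descriptor case (Theorems 2 and 3). Third, we show that guaranteeing positive damping by output feedback is a PSPACE-complete problem (Theorem 4).

The closest earlier work is that of Wei [5]. For single-input interval systems in a standard form, he characterized static state feedback stabilizability irrespective of bounds by the location of the uncertain entries. See [6] for an extension, and [7] for the related controllability question. We show that static gains do not suffice with two inputs. A separation of static and dynamic state feedback for pairs of plants appears in [8]. For output feedback, sufficient conditions of minimum-phase type are classical [9], and static feedback is NP-hard even for one known plant [10], [11]. We know of no earlier exact criterion for general patterns and dynamic output feedback.

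Section II develops the combinatorics of signed patterns. Section III states and proves the main theorem. Section IV applies it to state feedback, descriptor systems and complexity, and Section V concludes.

## II. Signed pattern matrices

This section relates the minors of a pattern pencil to matchings in a graph. A *pattern matrix* has entries $0$ (zero), $*$ (nonzero) and $?$ (arbitrary). It has full row rank if all its realizations do. As in [4], sums are entrywise, $0$ is neutral, and the sum of two symbols other than $0$ is $?$. We write $\mathcal I$ for the diagonal pattern of $*$'s.

**Definition 1.** A *signing* replaces each $*$ by $+$ or $-$. The class $\mathcal P$ of a signed pattern consists of the realizations with these signs. For an integer $M\ge1$, the *box* $\mathcal P_M\subset\mathcal P$ consists of those whose signed entries have modulus in $[1/M,M]$ and whose $?$ entries lie in $[-M,M]$.

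Let $\mathcal R(s)=\mathcal R_0+s\mathcal R_1$ be a signed pencil of size $r\times(r+m)$, with $m\ge1$. Let $d\ge1$ be the number of nonzero rows of $\mathcal R_1$. Some columns, representing the signals available to a controller, are declared *accessible*. A *chart* is a set $T$ of $m$ accessible columns. For $R\in\mathcal P$, let $\Delta_T(s)$ be the determinant of $R(s)$ with the columns in $T$ deleted. It describes the dynamics that remain when the signals in $T$ are held at zero.

Form a bipartite multigraph on the rows and columns, with an edge of degree $k$ for each symbol other than $0$ in $\mathcal R_k$. A *$T$-matching* is a perfect matching $X$ between the rows and the columns outside $T$. Let $\deg X$ be the sum of its edge degrees, and $R^X$ the product of its entries. Then

$$\Delta_T(s)=\sum_X \pm R^Xs^{\deg X},\tag{1}$$

and distinct matchings give distinct monomials $R^X$. Let $\underline d(T)$ and $\overline d(T)$ be the smallest and largest degrees of a $T$-matching.

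**Definition 2.** A nonempty set of $T$-matchings is *coherent* if none of them contains a $?$ edge and their coefficients $\pm R^X$ in (1) all have the same sign. The chart $T$ is

- *low* if its matchings of degree $\underline d(T)$ are coherent;
- *high* if its matchings of degree $\overline d(T)$ are coherent;
- *central* if all its matchings are coherent.

The *index* $\kappa(T)$ of a central chart is the smallest positive integer that bounds $|\deg X-\deg X'|$ whenever two $T$-matchings $X,X'$ differ along a single cycle.

Let $N_0$ be the total number of matchings of all charts.

**Lemma 1.** Suppose that a real polynomial $f(R)=\sum_Xc_XR^X$, summed over these matchings, has no zero on $\mathcal P_M$. If $M|c_X|>N_0\max_Y|c_Y|$, then $X$ contains no $?$ edge and $c_XR^X$ has the sign of $f$.

*Proof.* The box is connected, so $f$ has constant sign on it. Give the entries in $X$ modulus $M$, and those on all other edges modulus $1$. The term of $X$ then exceeds the sum of the others in modulus. A $?$ edge in $X$ would allow us to reverse its sign. ∎

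Letting $M$ grow gives the following descriptions, which we use freely. A chart is low if and only if $\Delta_T$ has the same finite order of vanishing at $0$ for all $R\in\mathcal P$. It is high if and only if $\Delta_T$ is nonzero and of the same degree for all $R$. For any fixed $s>0$, it is central if and only if $\Delta_T(s)\ne0$ for all $R$.

The next lemma extends the cycle condition of qualitative stability [12] to pencils and sectors. Its induction step is the argument of the edge theorem [13].

**Lemma 2.** Let $T$ be central with index $\kappa$. For every $R\in\mathcal P$, the polynomial $\Delta_T$ has no zero $s\neq0$ with $|\arg s|<\pi/\kappa$. If $\pi/\kappa<\varphi<\pi$, then for some $R\in\mathcal P$ it has a zero $s\ne0$ with $|\arg s|<\varphi$.

*Proof.* Up to sign, $\Delta_T=\sum_X|R^X|s^{\deg X}$. We prove the first claim for all positive edge weights and all subgraphs that contain a $T$-matching, by induction on the number of edges. Discard the edges that lie in no $T$-matching.

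If every vertex meets at most two edges, the polynomial is a product of monomials and binomials $as^i+bs^j$, with $a,b>0$ and $|i-j|\le\kappa$. These do not vanish in the sector.

Otherwise some vertex meets $k\ge3$ edges. Write the polynomial as $f_1+\dots+f_k$, according to the edge used at that vertex. By induction, $af_i+bf_j$ does not vanish in the sector when $a,b\ge0$ and $a+b>0$. Thus $0$ never lies on the boundary of the convex hull of $f_1(s),\dots,f_k(s)$. It lies outside the hull for $s>0$, and hence throughout the sector by connectedness.

For the second claim, take $X,X'$ that differ along one cycle and whose degrees differ by $\kappa$. Give their edges weight $1$ and let all other weights tend to zero. The polynomial tends to $s^a(1+s^\kappa)$ for some $a$, so one of its zeros tends to $e^{i\pi/\kappa}$. ∎

**Definition 3.** A *ladder* is a sequence of charts $T_0,\dots,T_L$, with a distinguished central chart $T_\mu$, such that

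1. consecutive charts differ by at most one exchange of columns;
2. $T_0,\dots,T_\mu$ are low and $\underline d(T_0)=0$;
3. $T_\mu,\dots,T_L$ are high and $\overline d(T_L)=d$.

Its *index* is $\kappa(T_\mu)$. By repeating a chart, we always arrange that $0<\mu<L$.

## III. The optimal angle

We now show that ladders determine what one controller can achieve. Let $\Sigma=(\mathcal A,\mathcal B,\mathcal C,\mathcal D)$ be signed patterns for the system

$$\dot x=Ax+Bu,\qquad y=Cx+Du,$$

with $n\ge1$ states and $m\ge1$ inputs. We consider real controllers

$$\dot\xi=A_c\xi+B_cy,\qquad u=C_c\xi+D_cy\tag{2}$$

of any finite order. For $0<\varphi<\pi$, let $S_\varphi=\{0\}\cup\{s\ne0:|\arg s|\le\varphi\}$.

**Definition 4.** The angle $\varphi$ is *attainable* if for every $M$ there is one controller (2) such that, for all systems in $\mathcal P_M$, the matrix $I-D_cD$ is invertible and the closed loop has no eigenvalue in $S_\varphi$.

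The angle $\pi/2$ expresses asymptotic stability. An angle $\varphi>\pi/2$ expresses stability with all damping ratios greater than $-\cos\varphi$.

Associate with the system the pencil

$$R(s)=\begin{bmatrix}sI-A&-B&0\\-C&-D&I\end{bmatrix},\tag{3}$$

whose $u$ and $y$ columns are accessible. Here $d=n$. In the pattern of (3), the diagonal entries of the identity blocks receive the symbol $+$. This does not affect attainability, since row scaling turns any pencil in the box $\mathcal P_M$ into a system in the box $\mathcal P_{M^2}$. Let $\kappa(\Sigma)$ be the smallest index of a ladder for (3), or $\infty$ if there is no ladder.

**Theorem 1.** Let $\Sigma$ be a signed structured system and let $0<\varphi<\pi$. The angle $\varphi$ is attainable if $\varphi<\pi/\kappa(\Sigma)$, and is not attainable if $\varphi>\pi/\kappa(\Sigma)$. In particular, the following are equivalent:

1. some $\varphi>\pi/2$ is attainable;
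2. every $\varphi<\pi$ is attainable;
3. there is a ladder of index one.

If $\mathcal A$ has no $0$ on its diagonal, then $\pi/2$ is attainable if and only if $\kappa(\Sigma)\le2$.

### A. From a ladder to a controller

The construction is a form of sequential loop closing [14]. As the frequency increases, the controller approximately holds the signals in $T_0,T_1,\dots,T_L$ at zero in turn. A loop may be closed and reopened many times.

**Proposition 1.** Let a signed pencil have a ladder such that $\Delta_{T_\mu}$ has no zero in $S_\varphi\setminus\{0\}$ for any $R\in\mathcal P_M$. Then there is a polynomial $m\times(r+m)$ matrix $K$, supported on the accessible columns and with row degrees summing to $\nu\le36L^2d$, such that

$$\chi=\det\begin{bmatrix}R\\K\end{bmatrix}$$

has degree $d+\nu$ and no zero in $S_\varphi$ for all $R\in\mathcal P_M$. The leading row coefficient matrix of $K$ is nonsingular on the columns $T_L$.

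*Proof.* Order the charts so that step $\ell$, from $T_{\ell-1}$ to $T_\ell$, affects one designated position. Let $\Delta_\ell=\pm\Delta_{T_\ell}$ be the determinant of $R$ stacked on the unit rows listed in $T_\ell$. Put $c=\cos(\varphi/2)$ and $N=12Ld$. Note that

$$|1+z|\ge c(1+|z|)\qquad(z\in S_\varphi).\tag{4}$$

By compactness, there is an integer $\Gamma\ge(2/c)^N$ such that, for all $R\in\mathcal P_M$:

- (a) the moduli of the coefficients of each $\Delta_T$ sum to at most $\Gamma$;
- (b) the lowest nonzero coefficients of $\Delta_0,\dots,\Delta_\mu$ and the leading coefficients of $\Delta_\mu,\dots,\Delta_L$ have modulus at least $1/\Gamma$;
- (c) $|\Delta_\mu(s)|\ge\max\{|s|^{\underline d(T_\mu)},|s|^{\overline d(T_\mu)}\}/\Gamma$ on $S_\varphi$.

*Step 1: construction.* Set $\Lambda=\Gamma^6$, $\rho=\Gamma^{12}$, $\omega_\ell=\rho^{2(\ell-\mu)-1}$ and

$$h(z)=z\,\frac{(1+z/\Lambda)^N}{(1+1/(\Lambda z))^N}.$$

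Then $h(1/z)=1/h(z)$, and (4) gives

$$|h(z)|\ge |z|(1+|z|/\Lambda)^N/\Gamma\qquad(z\in S_\varphi,\ |z|\ge1).\tag{5}$$

Choose $\sigma_\ell=\pm1$ and an integer $\delta_\ell$ such that $\sigma_\ell s^{\delta_\ell}\Delta_\ell/\Delta_{\ell-1}$ has a finite positive limit. The limit is taken as $s\to0$ if $\ell\le\mu$, and as $s\to\infty$ otherwise. By the definition of a ladder, these choices do not depend on $R$, and $|\delta_\ell|\le d$. Write

$$\psi_\ell(s)=\sigma_\ell s^{\delta_\ell}h(s/\omega_\ell)=\frac{p_\ell(s)}{q_\ell(s)},\qquad q_\ell(s)=(s+\omega_\ell/\Lambda)^N.$$

Then $p_\ell$ is a polynomial with $p_\ell(0)=0$ and $N<\deg p_\ell\le3N$.

Let $\ell_1<\dots<\ell_g$ be the steps at position $i$, and let $j_0,\dots,j_g$ be the columns that successively occupy this position. With $e_j$ the $j$th unit vector, define row $i$ of $K$ as

$$\sum_{a=0}^g p_{\ell_1}\cdots p_{\ell_a}\,q_{\ell_{a+1}}\cdots q_{\ell_g}\,e_{j_a}^\top .$$

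Only the term $a=0$ survives at $s=0$, and the term $a=g$ has strictly the largest degree. Since $\underline d(T_0)=0$ and $\overline d(T_L)=d$, we obtain $\chi(0)\ne0$ and all the claims about degrees and leading coefficients.

By multilinearity,

$$\frac{\chi}{q_1\cdots q_L}=\sum_SF_S,\qquad F_S=D_S\prod_{\ell\in S}\psi_\ell .\tag{6}$$

Here $S\subset\{1,\dots,L\}$ ranges over the sets consisting of an initial segment of the steps at each position. Each $D_S$ is zero or some $\pm\Delta_T$. For $S=\{1,\dots,\ell\}$ we have $D_S=\Delta_\ell$, and we write $F_\ell$ for $F_S$.

*Step 2: the two main terms.* Let $s\in S_\varphi$ with $0<|s|\le1$. The case $|s|\ge1$ is symmetric, with $1/|s|$ in place of $|s|$ and leading coefficients in place of lowest ones. Put $z_\ell=s/\omega_\ell$ and $\langle z\rangle=\max\{|z|,1/|z|\}$. Choose $j\le\mu$ to minimize $\langle z_j\rangle$, so that $\langle z_\ell\rangle\ge\rho$ for all $\ell\ne j$. Let $(k,k')=(j,j-1)$ if $|z_j|\ge1$, and $(k,k')=(j-1,j)$ otherwise.

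For $\ell\le\mu$, let $\tilde\Delta_\ell=s^{-\underline d(T_\ell)}\Delta_\ell$. By (a) and (b),

$$|\tilde\Delta_\ell(s)|\le\Gamma,\qquad|\tilde\Delta_\ell(s)/\tilde\Delta_\ell(0)-1|\le\Gamma^2|s|.$$

Moreover $|\tilde\Delta_k(s)|\ge1/(2\Gamma)$. This follows from (c) if $k=\mu$, and from $|s|\le1/\rho$ otherwise. Hence $F_k\ne0$, and

$$F_{k'}/F_k=\sigma_jh(z_j)^{k'-k}\tilde\Delta_{k'}/\tilde\Delta_k .$$

If $\langle z_j\rangle\ge\Gamma^4$, this ratio has modulus at most $2/\Gamma$ by (5). Otherwise $|s|\le\Gamma^{-8}$, and the ratio equals $w(1+\epsilon)$. Here $w\in S_\varphi$ is a positive multiple of $z_j^{\pm1}$, and $1+\epsilon$ is a product of $2N+2$ factors $(1+\eta)^{\pm1}$ with $|\eta|\le\Gamma^{-2}$. Thus $|\epsilon|\le1/\Gamma\le c$, and (4) gives $|1+w(1+\epsilon)|\ge c$. In both cases,

$$|F_k+F_{k'}|\ge(c/2)|F_k|.\tag{7}$$

*Step 3: the remaining terms.* Every other set $S$ differs from $\{1,\dots,k\}$ in some $\ell\ne j$. The ratio $F_S/F_k$ is the product of $D_S/\Delta_k$ and one factor $\psi_\ell^{\pm1}$ for each $\ell$ in which the sets differ. We have $|D_S/\Delta_k|\le2\Gamma^2|s|^{-d}$. By (5), the factor belonging to $\ell$ has modulus at most

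$$\Gamma|s|^{-d}\langle z_\ell\rangle^{-1}(1+\langle z_\ell\rangle/\Lambda)^{-N}.$$

For $\ell=j$ this is at most $\Gamma|s|^{-d}$. For $\ell\ne j$ we have $1/|s|\le\langle z_\ell\rangle^{2L}$ and $\langle z_\ell\rangle/\Lambda\ge\langle z_\ell\rangle^{1/2}$, so it is at most $\Gamma|s|^{2d}/\rho<1$. Therefore $|F_S/F_k|\le2\Gamma^4/\rho$.

There are at most $2^L\le\Gamma$ such terms, so their sum has modulus less than $(c/4)|F_k|$. With (6) and (7), this proves $\chi(s)\ne0$. ∎

To obtain a controller (2) for the pencil (3), write $K=[\,0\ \ K_u\ \ K_y\,]$. Perturb the leading row coefficient matrix of $K$ slightly, so that its $u$ block is invertible. By compactness, $\chi$ keeps its degree and still has no zero in $S_\varphi$. No perturbation is needed if $T_L$ is the set of inputs.

Now $H=-K_u^{-1}K_y$ is proper. It has an observer-form realization of order $\nu$ in which $\det(sI-A_c)$ is proportional to $\det K_u$ [15, Sec. 6.4]. If $P$ denotes the plant transfer matrix, then $\chi$ is proportional to

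$$\det(sI-A_c)\det(sI-A)\det(I-H(s)P(s)).\tag{8}$$

Since its degree is $n+\nu$, the matrix $I-D_cD$ is invertible, and $\chi$ is proportional to the closed-loop characteristic polynomial.

### B. From controllers to a ladder

For the converse, we follow the largest term of the closed-loop determinant along the positive real axis. This term can jump between charts that differ by several exchanges. The next lemma lets us fill such a jump. It is an asymptotic form of the shortest-cycle argument of valuated matroid intersection [16].

A *cycle product* of a square matrix $Z$ is a product $Z_{i_1i_2}\cdots Z_{i_ki_1}$ with distinct indices and $k\ge1$.

**Lemma 3.** Consider a sequence of square matrices of fixed size whose determinants stay away from zero and whose proper nonempty principal minors tend to zero. Along a subsequence, there is a cycle through all indices whose product stays away from zero, while every other cycle product tends to zero.

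*Proof.* Pass to a subsequence on which the moduli of the cycle products have a fixed order and converge in $[0,\infty]$. Some limit is nonzero. Let $U$ be the index set of a shortest cycle with nonzero limit. Among the cycles through all of $U$, let $\gamma$ have the product of largest modulus, denoted $|\gamma|$.

Any other cycle $\gamma'$ through all of $U$ has an arc outside $\gamma$. Together with part of $\gamma$, this arc forms a shorter cycle. The remaining arcs of $\gamma$ and $\gamma'$, counted with multiplicity, split into cycles, at most one of which has length $|U|$. Hence $|\gamma||\gamma'|=o(1)\max\{1,|\gamma|\}$, so $|\gamma'|\to0$. The principal minor on $U$ therefore has modulus $|\gamma|+o(1)$, and $U$ must contain all indices. ∎

**Proposition 2.** If $\varphi$ is attainable, then (3) has a ladder of index at most $\pi/\varphi$.

*Proof.* For each $M>N_0$, take a controller for the box $\mathcal P_M$ of pencils. A left coprime polynomial factorization of its transfer matrix gives a matrix $K=[\,0\ \ K_u\ \ K_y\,]$, whose dependence on $M$ we suppress. Since $\det K_u$ divides $\det(sI-A_c)$, the polynomial

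$$\chi(s;R)=\det\begin{bmatrix}R\\K\end{bmatrix}=\sum_TK_T(s)\Delta_T(s;R)$$

divides (8). It thus has no zero in $S_\varphi$ for $R\in\mathcal P_M$. Here $K_T$ is the minor of $K$ on the columns $T$, with its Laplace sign, and we sum over the charts that have a matching.

For $s>0$, let $w_s(T)$ be the maximum of $|K_T(s)|s^{\deg X}$ over the $T$-matchings $X$, or zero if there are none. Call $T$ *maximal at $s$* if it maximizes $w_s$. By Lemma 1, a maximal chart is low if $s\le1$, high if $s\ge1$, and central if $s=1$. Along a subsequence of $M$, the same chart $T_*$ is maximal at $s=1$. We scale $K$ so that $K_{T_*}(1)=1$.

*Step 1: $\kappa(T_*)\le\pi/\varphi$.* Fix $s$ in the interior $\Omega$ of $S_\varphi$. Suppose that $R,R'\in\mathcal P_M$ differ in one parameter. The function $\chi$ is affine in this parameter and does not vanish between $R$ and $R'$. So $\chi(\cdot;R')/\chi(\cdot;R)$ omits $(-\infty,0]$ on $\Omega$.

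Its logarithm has imaginary part bounded by $\pi$, and hence derivative uniformly bounded on compact subsets of $\Omega$. The moduli of this ratio at $s$ and at $1$ therefore agree up to a factor depending only on $s$ and $\varphi$. Changing parameters one at a time from a fixed pencil, we find $\lambda_M>0$ and a constant $C_0$, independent of $M$, such that

$$C_0^{-1}|\chi(1;R)|\le\lambda_M|\chi(s;R)|\le C_0|\chi(1;R)|\qquad(R\in\mathcal P_M).$$

The numbers $K_T(1)$ are bounded. So the polynomials $\lambda_M\chi(s;\cdot)$ are bounded on $\mathcal P_2$, and the numbers $\lambda_MK_T(s)$ are bounded too. Their limits $a_T$ and $b_T$ along a subsequence satisfy $a_{T_*}=1$ and

$$\Big|\sum_Ta_T\Delta_T(1;R)\Big|\le C_0\Big|\sum_Tb_T\Delta_T(s;R)\Big|\qquad(R\in\mathcal P).$$

Multiply the columns $T_*$ of $R$ by $\tau>0$ and let $\tau\to0$. Only the terms of $T_*$ survive, so

$$0<|\Delta_{T_*}(1;R)|\le C_0|b_{T_*}\Delta_{T_*}(s;R)|.$$

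Thus $\Delta_{T_*}$ never vanishes in $\Omega$, and Lemma 2 gives the claim.

*Step 2: ties.* Form the graph of low charts, two of them being adjacent if they differ by one exchange. We claim that for some $M$, no two charts in different components are maximal at the same $s\in(0,1]$.

Suppose instead that such a tie occurs at a point $s_M$ for every $M$. Pass to a subsequence on which $s_M$ and all ratios $w_{s_M}(T)/\max w_{s_M}$ converge. Call $T$ *dominant* if its ratio has a positive limit. By Lemma 1, dominant charts are low, and they are central if $\lim s_M>0$. In either case, a dominant chart satisfies

$$|\Delta_T(s_M;R)|\asymp s_M^{\underline d(T)}\tag{9}$$

for each fixed $R\in\mathcal P$. Here $\asymp$ means that the ratio is eventually bounded above and away from zero.

Conversely, a chart that satisfies (9) for all $R$ is low, by the descriptions following Lemma 1. The upper bound in (9) holds for every chart with a matching. By avoiding finitely many hypersurfaces, we can also fix $R^\circ\in\mathcal P$ at which (9) holds for all such charts.

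Choose dominant charts $T',T''$ in different components, with $g=|T'\setminus T''|$ minimal. No other chart $T$ with $T'\cap T''\subset T\subset T'\cup T''$ is dominant, since it would be closer to both. Put $U=T''\setminus T'$ and $V=T'\setminus T''$.

Left multiply $R(s_M)$ so that its columns outside $T'$ form the identity, and let $G$ be the resulting $U\times V$ block. Left multiply $K(s_M)$ so that its columns in $T'$ form the identity, and let $Q$ be the resulting $V\times U$ block. Consider

$$Z=\begin{bmatrix}0&G\\Q&0\end{bmatrix}.$$

For $U_1\subset U$ and $V_1\subset V$, the principal minor on $U_1\cup V_1$ is zero unless $|U_1|=|V_1|$. In that case it equals

$$\pm\det G_{U_1V_1}\det Q_{V_1U_1}=\pm\frac{\Delta_T}{\Delta_{T'}}\cdot\frac{K_T}{K_{T'}},\qquad T=(T'\setminus V_1)\cup U_1.$$

For each $R$, therefore, $|\det Z|\asymp1$ and all proper nonempty principal minors tend to zero.

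Apply Lemma 3 at $R^\circ$ to obtain a cycle $\gamma$ through all indices. Number $U$ and $V$ so that $\gamma$ uses the entries $G_{11},\dots,G_{gg}$. Every entry of $G$ has the form $\pm\Delta_T/\Delta_{T'}$, so $|G_{ij}(R)|=O(|G_{ij}(R^\circ)|)$. Hence, for every $R$, all cycle products other than that of $\gamma$ tend to zero, and the product of $\gamma$ has modulus $\asymp1$. It follows that $|G_{ii}(R)|\asymp|G_{ii}(R^\circ)|$ for each $i$.

For a permutation $\sigma\ne\mathrm{id}$, the entries $G_{i\sigma(i)}$ and the $Q$ entries of $\gamma$ form a cover by disjoint cycles other than $\gamma$. So $\prod_iG_{i\sigma(i)}=o(\prod_i|G_{ii}|)$. Applying this to permutations that fix all $i>k$ gives

$$\det(G_{ij})_{i,j\le k}=(1+o(1))\,G_{11}\cdots G_{kk}\qquad(1\le k\le g).$$

The left side is $\pm\Delta_T/\Delta_{T'}$, where $T$ is obtained from $T'$ by exchanging the first $k$ elements of $V$ for those of $U$. This chart thus has a matching and satisfies (9) for all $R$, so it is low. These charts connect $T'$ to $T''$, a contradiction.

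*Step 3: the ends.* Take $M$ as in the claim of Step 2. For each component, the set of $s\in(0,1]$ at which it contains a maximal chart is relatively closed. These sets are disjoint and cover $(0,1]$, so the set belonging to the component of $T_*$ is the whole interval. Some chart $T_0$ in this component is thus maximal at points arbitrarily close to $0$. Since $\chi(0;R)\ne0$, the maximum of $w_s$ stays away from zero as $s\to0$. Hence $\underline d(T_0)=0$.

The same arguments on $[1,\infty)$, with $\overline d$ in place of $\underline d$, connect $T_*$ through high charts to a chart $T_L$ that is maximal at arbitrarily large $s$. Let $T_u$ be the chart of all inputs, so that $\overline d(T_u)=n$. The ratio $K_{T_L}/K_{T_u}$ is bounded at infinity because the controller is proper. Maximality forces $\overline d(T_L)=n$, and the two paths form the required ladder. ∎

*Proof of Theorem 1.* Lemma 2, Proposition 1 and the realization above give attainability for $\varphi<\pi/\kappa(\Sigma)$. Proposition 2 excludes $\varphi>\pi/\kappa(\Sigma)$. The three equivalent statements follow because indices are integers.

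Finally, suppose that $\mathcal A$ has no zero diagonal entry and $\kappa(T_\mu)\le2$. Replacing $A$ by $A+\epsilon I$, for small $\epsilon>0$, preserves the signed class and moves the zeros of $\Delta_{T_\mu}$ to the right by $\epsilon$. By Lemma 2, none of the original zeros lies in $S_{\pi/2}$, so Proposition 1 applies. ∎

**Remark 1.** The diagonal assumption covers the qualitative classes of networks considered in [4]. Without it, the value $\kappa(\Sigma)=2$ alone does not decide plain stabilizability. With $\mathcal B,\mathcal C,\mathcal D$ zero, both $\mathcal A=\left[\begin{smallmatrix}0&+\\-&0\end{smallmatrix}\right]$ and $\mathcal A=\left[\begin{smallmatrix}-&+\\-&0\end{smallmatrix}\right]$ give $\kappa(\Sigma)=2$, and only the second is asymptotically stable.

## IV. Applications

This section shows that the pattern rank tests produce short ladders when the state is measured. With general outputs, ladders can be exponentially long.

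### A. State feedback

By [3, Thm. 11], a pattern with $r$ rows has full row rank if and only if its rows can be ordered, and distinct *pivot* columns $c_1,\dots,c_r$ chosen, so that column $c_i$ has $*$ in row $i$ and $0$ in all later rows. The pivots can be found in polynomial time. For a pattern pencil, let $\mathcal R_\infty$ be $\mathcal R_1$ with its zero rows replaced by the corresponding rows of $\mathcal R_0$.

**Lemma 4.** Suppose that all columns are accessible and that $\mathcal R_0$, $\mathcal R_0+\mathcal R_1$ and $\mathcal R_\infty$ have full row rank. Then every signing has a ladder of index one with $L=2r$.

*Proof.* Order the rows according to pivots $c_1,\dots,c_r$ of $\mathcal R_0+\mathcal R_1$. By the addition rule, entry $(i,c_i)$ of $R(s)$ is a nonzero monomial, and the entries below it vanish. Let $a_i$ be the pivot assigned to row $i$ in a triangular form of $\mathcal R_0$. For $0\le k\le r$, let $T_k$ be the complement of

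$$\{c_1,\dots,c_k,a_{k+1},\dots,a_r\}.$$

These $r$ columns are distinct: for $i>k$, row $i$ is nonzero in column $a_i$ and zero in $c_1,\dots,c_k$. Consecutive charts differ by at most one exchange.

The submatrix defining $\Delta_{T_k}$ is block triangular. Its first block has a monomial as determinant. At $s=0$, its second block is a principal submatrix of the triangular form of $\mathcal R_0$. So the lowest coefficient of $\Delta_{T_k}$ is, up to sign, a product of $r$ signed entries. Thus $T_k$ is low and $\underline d(T_0)=0$. The chart $T_r$ has a single matching, so it is central of index one.

The same construction with the pivots of $\mathcal R_\infty$, read backwards, gives the high part of the ladder. ∎

**Theorem 2.** For pattern matrices $\mathcal A$ and $\mathcal B$, the following are equivalent.

1. $(\mathcal A,\mathcal B)$ is strongly structurally controllable.
2. For every signing and every $M$, one controller (2) with $y=x$ stabilizes all $(A,B)\in\mathcal P_M$.
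3. For every signing, every $M$ and every $\varphi<\pi$, one such controller keeps all closed-loop eigenvalues outside $S_\varphi$.

In that case, the controller can be chosen of order at most $144n^3$. For fixed $\varphi$, it can be computed in time polynomial in $n$, $m$ and $\log M$.

*Proof.* Clearly 3 implies 2. Statement 2 makes every realization stabilizable. This gives 1, since an uncontrollable mode of $(A,B)$ prevents either $(A,B)$ or $(-A,B)$ from being stabilizable.

By [3, Thm. 7], statement 1 means that $[\mathcal A\ \ \mathcal B]$ and $[\mathcal A+\mathcal I\ \ \mathcal B]$ have full row rank. Lemma 4 then applies to $[sI-A\ \ {-B}]$, with $L=2n$ and with $T_L$ the set of inputs. Proposition 1 and the observer-form realization give 3 and the order bound.

For this ladder, conditions (a)–(c) hold as soon as $\Gamma\ge(2nM)^n$. So $\Gamma$, the frequencies $\omega_\ell$, and the coefficients of $K$ and its realization are rational numbers of polynomial bit length. The explicit formulas compute them in polynomial time. ∎

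**Example 1.** Static gains cannot replace (2) in Theorem 2. Consider

$$\dot x_1=x_1+\alpha x_2+u_1,\qquad\dot x_2=ax_2+u_2,\qquad\dot x_3=\beta u_1+u_2,$$

with $|\alpha|,|\beta|\le3$ and $1\le a\le2$. Assign $?$ to $\alpha$ and $\beta$, and $*$ to the other displayed coefficients. The two rank tests hold, with pivots $x_1,x_2,u_2$ and $x_3,u_1,u_2$, respectively.

Suppose that $u=Fx$ stabilizes all these systems. Choose $g\ne0$ with $g^\top F=[\,f_1\ \ f_2\ \ 0\,]$. The kernel of $[A\ \ B]$ is spanned by the $x_3$ direction and

$$(x,u)=(-1-\alpha\beta/a,\ \beta/a,\ 0,\ 1,\ -\beta).$$

If $g^\top(u-Fx)$ vanished on this plane, the plane would contain a nonzero solution of $u=Fx$, and $A+BF$ would be singular. Therefore

$$g_1+f_1+\beta(f_1\alpha-g_2a-f_2)/a\ne0.$$

Normalize so that $g_1+f_1=1$. Then $|f_1\alpha-g_2a-f_2|<a/3$ for all admissible $\alpha$ and $a$. This gives $|f_1|<1/9$, $|g_2+f_2|<1/3$ and $|g_2|<1$.

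Now take $a=1$ and $\alpha=(g_2/g_1-g_2-f_2)/g_1$, so that $|\alpha|<2$. The signal $\zeta=g_1x_1+g_2x_2$ satisfies $\dot\zeta=\zeta/g_1$ with $g_1>0$, contradicting stability.

### B. Descriptor systems

For $E\dot x=Ax+Bu$, the three rank conditions below were shown in [4] to suffice for controllability of all regular realizations. For the existence of a common controller they are also necessary, and no regularity assumption is needed.

**Theorem 3.** Let $\pi/2\le\varphi<\pi$. The patterns $[\mathcal A\ \ \mathcal B]$, $[\mathcal A+\mathcal E\ \ \mathcal B]$ and $[\mathcal E\ \ \mathcal B]$ have full row rank if and only if, for every signing and every $M$, one controller (2) with $y=(x,\dot x)$ has the following property. For all $(E,A,B)\in\mathcal P_M$, the closed loop is uniquely solvable for $(\dot x,\dot\xi)$ and has no eigenvalue in $S_\varphi$.

*Proof.* In the variables $(x,\dot x,u)$, consider

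$$R(s)=\begin{bmatrix}sI&-I&0\\-A&E&-B\end{bmatrix}.$$

Eliminating with the first block row shows that the three conditions give the three hypotheses of Lemma 4. Apply Proposition 1, and perturb and realize $K$ as in Section III-A. The closed-loop pencil in $(x,\xi)$ has size $n+\nu$, and its determinant is proportional to $\chi$. Since $\deg\chi=n+\nu$, its leading matrix is invertible.

Conversely, a nonzero left null vector of $[E\ \ B]$ makes the leading matrix singular for every controller. One of $[sE-A\ \ B]$, at $s=0$ or $s=1$, makes $s$ a closed-loop eigenvalue. Every realization of $\mathcal A+\mathcal E$ has the form $E-A$ by [4, Prop. 1], so all three conditions are necessary. ∎

### C. Complexity of output feedback

**Theorem 4.** For signed structured systems, the following hold.

1. Deciding whether some angle greater than $\pi/2$ is attainable is PSPACE-complete. Deciding whether $\pi/2$ is attainable is PSPACE-hard.
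2. There are systems with $n$ states, $O(n)$ inputs and outputs, and $\kappa(\Sigma)=1$, such that every controller that stabilizes $\mathcal P_{10}$ has order $2^{\Omega(n)}$.

The lower bounds hold even for systems with $\mathcal D=0$ that are strongly structurally controllable and input-state observable.

*Proof.* The properties in Definition 2 can be checked in polynomial space by enumerating pairs of matchings. A ladder can be guessed one chart at a time. Membership in PSPACE therefore follows from Theorem 1 and Savitch's theorem.

For the lower bounds, consider $k$ variables, divided into *left* and *right* variables, each with at most four values. Certain pairs, consisting of a left value $(i,a)$ and a right value $(j,b)$, are *conflicts*. A *solution* assigns a value to every variable without conflicts. Given solutions $\alpha_0$ and $\alpha_1$, we ask whether they are connected through solutions by changing one variable at a time. This is PSPACE-hard, since it includes the same question for proper $4$-colourings of bipartite graphs, which is PSPACE-complete [17].

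*Step 1: the system.* Add two left variables $i_0,i_1$, with one value each. For $e=0,1$, the value of $i_e$ conflicts with every $(j,b)$ for which $b\ne\alpha_e(j)$. With $i$ ranging over left variables and $j$ over right variables, define

$$\begin{aligned}\dot w_{ia}&=u_{ia},&\dot x_i&=\lambda_ix_i+\sum_aw_{ia}+\sum_jt_{ij}x_j,\\ \dot x_j&=\lambda_jx_j+u_j,&y_{jb}&=x_j+\sum_{(i,a)\text{ conflicts with }(j,b)}t_{ia,jb}\,w_{ia}.\end{aligned}$$

The outputs are the $y_{jb}$, together with $\hat w_{ia}=w_{ia}$ and $\hat x_i=x_i$. All unit coefficients on the right-hand sides have symbol $+$. All $t$'s and $\lambda$'s have symbol $?$, except that $\lambda_{i_0}$ has symbol $0$ and $\lambda_{i_1}$ has symbol $+$.

The inputs, followed by one $w_{ia}$ for each $i$, are pivots for both controllability tests. Also $B$ and $C$ always have full column rank and $D=0$, which gives input-state observability.

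*Step 2: a path gives a ladder of index one.* Let $\alpha$ be a partial assignment without conflicts. Let $T(\alpha)$ consist of

- $\hat w_{ia}$ for the left values that are not chosen;
- $\hat x_i$ for the assigned left variables;
- $y_{j\alpha(j)}$ for the assigned right variables;
- $u_j$ for the unassigned right variables.

With these signals set to zero, the equations are triangular in the following order: the unchosen $w_{ia}$, the $x_j$, the $x_i$, the chosen $w_{ia}$, and the remaining inputs and outputs. Indeed, the absence of conflicts means that no chosen $w_{ia}$ occurs in $y_{j\alpha(j)}$. Up to sign and a product of signed entries,

$$\Delta_{T(\alpha)}=\prod_{v\text{ unassigned}}(s-\lambda_v).$$

Changing, assigning or unassigning one variable is a single exchange.

Start from $\alpha_0$ with $i_0$ assigned and $i_1$ unassigned, a chart with $\underline d=0$. Unassign $i_0$, follow a path of solutions to $\alpha_1$, and assign $i_1$. All these charts are low. The last one has a single matching, so it is central of index one.

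Next unassign all variables one at a time. Then replace each $\hat w_{ia}$ by $u_{ia}$, which contributes a factor $s$. These charts are high and end with the set of inputs. Thus $\kappa(\Sigma)=1$ whenever $\alpha_0$ and $\alpha_1$ are connected.

*Step 3: a controller gives a path.* Suppose that a controller of order $\nu$ stabilizes $\mathcal P_{10}$. Call a system nominal if its $+$ entries are $1$ and its $?$ entries are $0$. Let $Z(s)$ be the square matrix of the nominal plant and controller equations in all their variables, with all terms moved to the left. Fix $s\in[0,1]$, and write $Y[v,e]$ for the entry of $Z(s)^{-1}$ belonging to the variable $v$ and the equation for $e$.

Setting the $?$ coefficient of $v$ in the equation for $e$ to $t$ multiplies $\det Z$ by $1-tY[v,e]$. This factor is positive for $|t|\le10$, so $|Y[v,e]|<1/10$. For two such coefficients, the factor is

$$(1-tY[v,e])(1-t'Y[v',e'])-tt'\,Y[v,e']\,Y[v',e].$$

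Its positivity for $t,t'=\pm10$ gives $|Y[v,e']Y[v',e]|<1/25$.

Define $p_{ia}=-Y[w_{ia},x_i]$ and $p_{jb}=-Y[x_j,y_{jb}]$. Applying the last bound to $t_{ia,jb}$ and $t_{ij}$ yields

$$|p_{ia}p_{jb}|<1/25\quad\text{for every conflict.}\tag{10}$$

The row of $x_i$ in $ZZ^{-1}=I$ and the column of $x_j$ in $Z^{-1}Z=I$ give

$$\sum_ap_{va}=1-(s-\lambda_v)Y[x_v,x_v]\tag{11}$$

for every left or right variable $v$, with $\lambda_v$ at its nominal value.

Call a value *active at $s$* if its $p$ is at least $1/5$. For an original variable the sum in (11) exceeds $9/10$, so one of its values is active. By (10), any assignment of values that are active at the same $s$ is a solution. By (11), the value of $i_e$ is active at $s=e$. So at $s=e$, the only active value of a right variable $j$ is $\alpha_e(j)$.

Each $p_{va}-1/5$ is continuous on $[0,1]$ and is rational with numerator of degree at most $n+\nu$. Cut $[0,1]$ at the zeros of those that belong to original variables and are not identically zero. This gives at most $4k(n+\nu)+1$ closed intervals, on each of which some fixed solution is active.

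Solutions for neighbouring intervals are active at a common point, so they are connected by at most $k$ changes. The first and last agree with $\alpha_0$ and $\alpha_1$, respectively, on the right variables. They can be joined to $\alpha_0$ and $\alpha_1$ by changing left variables only. Therefore $\alpha_0$ and $\alpha_1$ are connected by a path of length at most

$$k\,\big(4k(n+\nu)+2\big).\tag{12}$$

Together with Step 2, this proves statement 1.

*Step 4: exponential order.* We encode the Chinese rings puzzle. Take left variables $z_1,\dots,z_g\in\{0,1\}$ and right variables $r_1,\dots,r_g\in\{0,1,\text{free}\}$. For $b\in\{0,1\}$, the value $r_l=b$ conflicts with $z_l=1-b$. The value $r_l=\text{free}$ conflicts with $z_{l-1}=0$ if $l\geq2$, and with $z_h=1$ for all $h\le l-2$.

The bit $z_l$ can change only while $r_l$ is free. So the possible flips are those of the first bit and of the bit following the first $1$. Starting from $r=z$, each of these flips can be carried out in three changes. They are the moves of the reflected Gray code, whose graph is a path of length $2^g-1$ from $(0,\dots,0)$ to $(0,\dots,0,1)$.

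Let $\alpha_0$ and $\alpha_1$ be these endpoints, with $r=z$. Then $\kappa(\Sigma)=1$, $k=2g$ and $n=4g+4$. The bound (12) must be at least $2^g-1$, which gives $\nu=2^{\Omega(n)}$. ∎

## V. Conclusion

For structured systems with constant parameters and known signs, the supremal pole-free angle that one controller can guarantee, for every bound on the uncertainty, is $\pi/\kappa(\Sigma)$. With full state information, the pattern rank tests supply the low, middle and high frequency parts of a ladder, and so lead to a controller design. With general outputs, deciding whether a ladder of index one exists is PSPACE-complete, and exponential controller order can be unavoidable.

Plain stabilizability remains open when $\kappa(\Sigma)=2$ and $\mathcal A$ has zero diagonal entries. We have also not characterized the multi-input patterns for which static gains suffice. Finally, our controllers use widely separated time scales, and we have not tried to minimize their gains or their sensitivity to noise.
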